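# Best-Subset Selection with a Surrogate Likelihood: Exact Limits for Generalized Linear Models with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed best-subset selection replaces the likelihood of $N=mn$ observations by a surrogate whose curvature comes from the $n$ observations on one machine. This paper computes the cost of that replacement for linear, logistic and Poisson regression with $p$ independent standard Gaussian predictors. We assume $n^{1+c}\le p\le e^n$ and $(\log n)^2\le m\le n^{O(1)}$, and we study exact minimizers from an accurate initial value. When the initial value is the true parameter, the best $k$ irrelevant variables raise the surrogate log-likelihood by $nv/2+o_p(n)$. Here $v$ solves $\frac12\mathbb E\log(1+vw)=k\log(p/k)/n$, the weight $w$ is the normalized variance function, and the right side is assumed to be $o(\log\log n)$. An extension of this formula gives a sharp penalty threshold for the information criterion, an all-or-nothing threshold for recovering coefficients of equal size, and the exact error of one step. When $(\log m)^2=o(\log p)$, we also locate the model size at which the logistic and Poisson surrogates become unbounded below. The main tool shows that sparse combinations of Gaussian columns come close to any given set of large enough Gaussian measure.

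*Key words and phrases:* Best-subset selection, Distributed inference, Minimal penalty, Phase transition, Surrogate likelihood.

## 1. Introduction

### 1.1 Literature Review

When records are spread over many sites, the pooled sample may support a far larger model than any one site does. Gradient-based distributed methods aim to exploit the pooled sample, but they take second-order information from a single site. It is therefore important to know how large a model search that site can sustain.

#### 1.1.1 Surrogate likelihoods

The surrogate likelihood corrects a local loss by the pooled gradient at an initial value (Shamir et al. 2014; Wang et al. 2017; Jordan et al. 2019; Fan et al. 2023). Lan et al. (2024) combined it with an $\ell_0$ constraint in linear regression. Lin et al. (in press) treated generalized linear models (GLMs) and chose the model size by a generalized information criterion (GIC) computed from the surrogate itself. They prove support recovery, consistency of the GIC and an error bound, all with rates expressed through $N$.

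These works give sufficient conditions. Lu et al. (2024) report that the standard surrogate can fail in sparse logistic regression on high-dimensional data. We know of no result that locates the boundary for the $\ell_0$ problem.

#### 1.1.2 Spurious fit in subset selection

On a single machine, the fit obtainable from irrelevant variables determines the smallest usable penalty (Birgé & Massart 2007; see also Fan & Tang 2013). Fan & Zhou (2016) approximate its distribution in GLMs when $k\log p$ is much smaller than the sample size. When $k\log p=o(n)$, all $k$-sparse projections of Gaussian data look Gaussian (Bickel et al. 2018).

The closest precedents beyond that range concern least squares. Baraud et al. (2009) and Verzelen (2012) found penalties and risks that grow exponentially in $k\log(p/k)/n$ when the noise variance is unknown. Sparse regression codes attain the Gaussian distortion-rate function by choosing columns successively (Venkataramanan et al. 2014). Both effects reappear in the linear case of our formula. Related centralized thresholds include the all-or-nothing phenomenon of Reeves et al. (2019) and the existence boundary of Candès & Sur (2020).

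### 1.2 Our Results and Contributions

We determine how far the selection results of Lin et al. can extend under a standard Gaussian design and the growth conditions of Section 2.1. Write $\alpha_k=k\log(p/k)/n$. For this summary, take the true parameter as the initial value.

First, we compute the surrogate loss after minimization over $k$ irrelevant variables, for $\alpha_k=o(\log\log n)$. Second, for $s$ coefficients of equal size and $\alpha_s\to\alpha\in(0,\infty)$, the squared signal needed for approximate recovery is $e^{2\alpha}(e^{2\alpha}-1)/(2\alpha)$ times the level that suffices for pooled screening. Below this threshold, almost every true variable is discarded. Third, for strong signals and at most $\sqrt n$ true variables, the GIC of Lin et al. changes from consistent to inconsistent when the number $k$ of spare variables reaches $\alpha_k\approx\frac12\log\log\log N$. Finally, if $(\log m)^2=o(\log p)$, the logistic and Poisson problems cease to have a solution at $\alpha_s=\frac12\log m$ plus an explicit constant.

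These results mark where the conclusions of Lin et al. stop. We do not claim that the technical conditions in their supplement hold beyond that point.

### 1.3 Organization and Notation

Section 2 gives the setting and the covering lemma. Section 3 states the theorems, Section 4 evaluates their formulas, and Section 5 discusses their scope. All proofs are in the Supplementary Materials below.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\gamma$ for standard Gaussian measure. The positive constants $c$ and $C$, and those implied by $\lesssim$, depend only on the constant $c_0$ below.

## 2. Methodology and Algorithm

### 2.1 Problem Setup

Each of $m$ machines holds $n$ of the independent pairs $(x_i,y_i)$, and Machine 1 holds those with $i\le n$. Let $\mathcal L$ and $\mathcal L_1$ be the averages of $b(x_i^\top\beta)-y_ix_i^\top\beta$ over $i\le N$ and $i\le n$. Given an initial value $\bar\beta$, problem (2.2) of Lin et al. is

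$$
\min_{\|\beta\|_0\le s}\tilde{\mathcal L}(\beta),\qquad \tilde{\mathcal L}(\beta)=\mathcal L_1(\beta)+\{\nabla\mathcal L(\bar\beta)-\nabla\mathcal L_1(\bar\beta)\}^\top\beta. \tag{2.1}
$$

The true parameter $\beta^*$ has support $\mathcal A^*$ of size $s^*$, and $\beta_{\min}=\min_{j\in\mathcal A^*}|\beta_j^*|$. Fix $c_0\ge1$.

**(A1)** $x_i\sim\mathcal N(0,I_p)$, $\|\beta^*\|\le c_0$, and $y_i$ follows the canonical GLM with unit dispersion and $b(t)=t^2/2$, $\log(1+e^t)$ or $e^t$.

**(A2)** $n\to\infty$, $(\log n)^2\le m\le n^{c_0}$ and $n^{1+1/c_0}\le p\le e^n$.

**(A3)** $\bar\beta$ is nonrandom, is supported in $\mathcal A^*$, and satisfies $\|\bar\beta-\beta^*\|\le c_0/\sqrt m$.

**(A4)** $\max(1,s^*)\le s\le n$ and $\alpha_s=o(\log\log n)$.

Put $\sigma^2=\mathbb Eb''(x^\top\beta^*)$ and $w=b''(x^\top\beta^*)/\sigma^2$. For $v\ge0$, define

$$
\Gamma(v)=\tfrac12\mathbb E\log(1+vw),\qquad H_v=\mathbb E\frac{w\,x_{\mathcal A^*}x_{\mathcal A^*}^\top}{1+vw},\qquad G_v=\mathbb E\frac{w^2x_{\mathcal A^*}x_{\mathcal A^*}^\top}{(1+vw)^2}.
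$$

Let $v_k=\Gamma^{-1}(\alpha_k)$, with $\alpha_0=0$. Jensen's inequality gives $v_k\ge e^{2\alpha_k}-1$, with equality in the linear model.

We work with the rescaled loss and initial error

$$
F(\theta)=2m\Big\{\tilde{\mathcal L}\Big(\bar\beta+\frac{\theta}{\sigma\sqrt m}\Big)-\tilde{\mathcal L}(\bar\beta)\Big\},\qquad \Delta=\sigma\sqrt m(\bar\beta-\beta^*).
$$

We always split $\theta=d+u$, where $d$ is supported in $\mathcal A^*$ and $u$ is supported outside it. The set of such $u$ with $\|u\|_0\le k$ is denoted by $\mathcal U_k$.

### 2.2 A Covering Lemma for Sparse Combinations

There are about $(p/k)^k$ supports of size $k$, but the corresponding fits are strongly dependent. The next lemma shows that they reach a prescribed set almost as well as that many independent Gaussian vectors would. No shape restriction is placed on the set.

**Lemma 1.** *Let $Z$ be a $D\times p$ matrix of independent standard normal entries, with $D\le p$ and $p\ge10$. Let $k\ge1$ be an integer with $K:=p/(k\log^4p)\ge e$. Let $E\subset\mathbb R^D$ be a Borel set with $\gamma(E)\ge K^{-k}$. With probability at least $1-C/\log p$, there is a vector $u$ with*

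$$
\|u\|_0\le k,\qquad \|u\|\le1,\qquad \operatorname{dist}(Zu,E)\le p^{-2}.
$$

The vector is built by Algorithm 1, in which $h(t,x)=\gamma\{z:x+\sqrt{1-t}\,z\in E\}$, $t_*=1-p^{-6}$ and $\ell=k\log K$.

> **Algorithm 1** (Adaptive scan). Start from $(t,x)=(0,0)$. At each state, let $M_r=h(r,x+\sqrt{r-t}\,z)/h(t,x)$ with $z\sim\gamma$.
>
> 1. If $\mathbb P(M_{t_*}\ge1/2)\ge1/(8K)$, scan new columns $Z_j$ until $x'=x+\sqrt{t_*-t}\,Z_j$ satisfies $h(t_*,x')\ge h(t,x)/2$. Output $x'$ and stop.
> 2. Otherwise choose $r\in(t,t_*]$ with
> $$\mathbb P(M_r>K)\ge\Big[65K\Big(1+\ell\log\frac{1-t}{1-r}\Big)\log(1+6\ell\log p)\Big]^{-1}.$$
> 3. Scan new columns until $x'=x+\sqrt{r-t}\,Z_j$ satisfies $h(r,x')>Kh(t,x)$. Move to $(r,x')$ and return to Step 1.

**Remark 1.** The algorithm is a proof device. It borrows successive column selection from Venkataramanan et al. (2014), the heat martingale behind Föllmer's drift (see Lehec 2013), and level-by-level sampling of rare events (Kahn & Harris 1951). The additional ingredient is Step 2, which chooses each coefficient so that one column gains a full factor $K$.

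### 2.3 The Information Criterion

With $s$ as the largest size searched, consider

$$
\min_{\|\beta\|_0\le s}\ \big\{N\tilde{\mathcal L}(\beta)+\lambda\|\beta\|_0\log p\big\}. \tag{2.2}
$$

The choice $\lambda=\log\log N$ gives the one-step version of the adaptive procedure of Lin et al., with each subproblem solved exactly. Their equation (2.5) is printed without the factor $N$. We include it to put the loss on the likelihood scale.

## 3. Theoretical Properties

Define

$$
\Phi_k(d)=d^\top H_{v_k}d+2d^\top H_0\Delta-v_k.
$$

**Theorem 1.** *Assume (A1)–(A4), and let $r_n=(\log n)^{o(1)}$.*

*(1) Uniformly over $0\le k\le s$ and $\|d\|\le r_n$, we have $\inf_{u\in\mathcal U_k}F(d+u)\ge\Phi_k(d)-o_p(1)$.*

*(2) For every nonrandom sequence $(k,d)$ in this range, $\inf_{u\in\mathcal U_k}F(d+u)=\Phi_k(d)+o_p(1)$.*

Irrelevant variables thus have two effects. They lower the loss by $v_k$, and they flatten the curvature on the true variables from $H_0$ to $H_{v_k}$. In the linear model, the second effect multiplies the step size by $(p/k)^{2k/n}$.

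**Theorem 2.** *Assume (A1)–(A4), with $\bar\beta=\beta^*$, $s=s^*$ and $\alpha_s\to\alpha\in(0,\infty)$. Suppose that all nonzero coefficients have absolute value $\beta_{\min}$, and that*

$$
\frac{Nb''(0)\beta_{\min}^2}{2\log(p/s)}\to q\in(0,\infty).
$$

*Let $\hat{\mathcal A}$ be the support of a solution of (2.1), and put $q^*=e^{2\alpha}(e^{2\alpha}-1)/(2\alpha)$. Then $|\hat{\mathcal A}\cap\mathcal A^*|/s$ tends in probability to $1$ if $q>q^*$, and to $0$ if $q<q^*$.*

By comparison, the $s$ largest entries of $|\nabla\mathcal L(0)|$ contain all but $o_p(s)$ true variables whenever $q>1$. This follows from Gaussian tails for the null entries and Chebyshev's inequality for the others. For $1<q<q^*$, the surrogate therefore abandons a support that one round of gradients almost identifies, even when it starts from the truth.

For the information criterion, put $k=s-s^*\ge1$ and

$$
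\lambda^*=\frac{nv_k}{2k\log p}.
$$

**Theorem 3.** *Assume (A1), (A2) and (A4), and fix $\varepsilon\in(0,1)$.*

*(1) Suppose that (A3) holds, $\liminf\alpha_k>0$ and $0\le\lambda\le(1-\varepsilon)\lambda^*$. With probability tending to one, no solution of (2.2) has support $\mathcal A^*$.*

*(2) In the linear and logistic models, part (1) remains true with (A3) replaced by the following condition: $\bar\beta$ is any function of the data such that, with probability tending to one, $\|\bar\beta\|_0\le s$ and $\|\bar\beta-\beta^*\|\le(\log n)^{o(1)}/\sqrt m$.*

*(3) Suppose that $\bar\beta=\beta^*$, $s^*\le\sqrt n$, $m\beta_{\min}^2\ge\log n$ and $(1+\varepsilon)\max(1,\lambda^*)\le\lambda\le(\log n)^{o(1)}$. With probability tending to one, (2.2) has a solution and every solution has support $\mathcal A^*$.*

Part (2) covers every $s$-sparse initial estimator with error $O_p\{(s\log p/N)^{1/2}\}$. A rate-optimal initialization therefore cannot rescue a penalty below $\lambda^*$.

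**Corollary 1.** *Take $\lambda=\log\log N$ and assume (A1), (A2) and (A4). If $\alpha_k\ge(\frac12+\varepsilon)\log\log\log N$ and $\bar\beta$ is as in Theorem 3(1) or 3(2), then $\mathcal A^*$ is selected with probability tending to zero. If $\alpha_k\le(\frac12-\varepsilon)\log\log\log N$ and $\bar\beta,s^*,\beta_{\min}$ are as in Theorem 3(3), then it is selected with probability tending to one.*

Enlarging $s$ further only adds competitors to $\mathcal A^*$. The admissible search range is thus governed by $n$, and the pooled sample size enters only through a triple logarithm.

**Theorem 4.** *Assume (A1)–(A4) and $m\beta_{\min}^2\ge\log n$. Let $k=s-s^*$, and suppose that $\alpha_k$ is bounded away from $0$ and $\infty$. Put $v=v_k$ and $d_*=-H_v^{-1}H_0\Delta$. Any solution $\hat\beta$ of (2.1) satisfies*

$$
\sigma^2m\|\hat\beta-\beta^*\|^2=\|\Delta+d_*\|^2+\frac{v(1+d_*^\top G_vd_*)}{2\Gamma'(v)}+o_p(1).
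$$

*In the linear model, the right side is $v(1+2v)\|\Delta\|^2+v(1+v)+o_p(1)$.*

In the linear model, the multiplier of the initial squared error is below one exactly when $k\log(p/k)<\frac n2\log\frac32$.

The last result concerns larger models, outside (A4). Put

$$
\alpha^*=\frac12\log\frac{2\pi m}{e\sigma^2}+\mathbb E\log b''(x^\top\beta^*).
$$

**Theorem 5.** *Consider the logistic or Poisson model under (A1)–(A3), with $\max(1,s^*)\le s\le n$ and $(\log m)^2=o(\log p)$. Fix $\varepsilon>0$.*

*(1) If $\alpha_s\ge\alpha^*+\varepsilon$, the infimum in (2.1) is $-\infty$ with probability tending to one.*

*(2) If $\alpha_s\le\alpha^*-\varepsilon$ and $\bar\beta=\beta^*$, the infimum is attained with probability tending to one.*

For Poisson regression, $\alpha^*=\frac12\log(2\pi m/e)-\|\beta^*\|^2/4$. For logistic regression with $\beta^*=0$, it equals $\frac12\log\{\pi m/(2e)\}$.

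## 4. Numerical Illustration

Table 1 evaluates the limiting formulas for the linear model, where $v=e^{2\alpha}-1$. The entries are not simulation results. The penalty factor compares the spurious gain $nv/2$ with its classical value $k\log(p/k)$.

**Table 1:** Cost of the surrogate in the linear model.

| $\alpha$ | Penalty factor $v/(2\alpha)$ | Signal factor $q^*$ | Error multiplier $v(1+2v)$ |
|---|---|---|---|
| 0.05 | 1.05 | 1.16 | 0.13 |
| 0.25 | 1.30 | 2.14 | 1.49 |
| 0.50 | 1.72 | 4.67 | 7.62 |
| 1.00 | 3.19 | 23.6 | 88.0 |

## 5. Discussion

A subset search on the surrogate favors directions in which the pooled gradient is large and the central machine sees little curvature. The function $\Gamma$ gives the exact trade-off between the two. This suggests evaluating the criterion with the pooled loss, as Lan et al. (2024) do, or adding curvature through a proximal term, as Fan et al. (2023) do.

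Our theorems concern global minimizers for one initial value, common to all model sizes. They do not describe local solutions returned by splicing, or repeated iterations on the same data. Correlated designs also remain open, as does the existence boundary when $m$ and $p$ are both powers of $n$.

## Supplementary Materials

### S1. Proof of Lemma 1

Extend the columns of $Z$ to an infinite independent sequence. For an event $A$ and $\mu=\mathbb E(z\mid A)$, Jensen's inequality gives

$$
e^{\|\mu\|^2}\le\mathbb E(e^{\mu^\top z}\mid A)\le e^{\|\mu\|^2/2}/\mathbb P(A).
$$

Since $\sqrt{1-t}\,\nabla\log h(t,x)$ is such a conditional mean,

$$
\|\nabla\log h(t,x)\|^2\le\frac{2\log\{1/h(t,x)\}}{1-t}.
$$

We show that Step 2 is always possible. Every visited state has $h(t,x)\ge e^{-\ell}$. Realize $M_r$ as the continuous martingale $h(r,x+W_{r-t})/h(t,x)$, where $W$ is a Brownian motion. Let $T$ be the first time it reaches $2K$, capped at $t_*$. Optional stopping gives

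$$
1=\mathbb EM_T\le2K\,\mathbb P(M_T=2K)+2K\,\mathbb P(M_{t_*}\ge1/2)+1/2.
$$

If Step 1 does not apply, then $\mathbb P(M_T=2K)\ge1/(8K)$. Itô's formula and the gradient bound yield

$$
\frac K8\le\mathbb E(M_T-K)_+^2=\mathbb E\int_t^T\mathbf 1(M_r>K)M_r^2\|\nabla\log h\|^2\,dr\le8K^2\ell\int_t^{t_*}\frac{\mathbb P(M_r>K)}{1-r}\,dr.
$$

Substitute $y=\log\{(1-t)/(1-r)\}\le6\log p$. Then

$$
\int\mathbb P(M_r>K)\,dy\ge\frac1{64K\ell},\qquad\text{whereas}\qquad\int_0^{6\log p}\frac{dy}{1+\ell y}=\frac{\log(1+6\ell\log p)}{\ell}.
$$

Hence some $r$ satisfies Step 2 strictly. By lower semicontinuity, $r$ can be taken rational, which makes the choice measurable.

Each execution of Step 3 multiplies $h$ by more than $K$, and $h\le1$. There are therefore at most $k-1$ executions. The output uses at most $k$ columns, whose squared coefficients sum to $t_*$.

The values of $y$ over all steps sum to at most $6\log p$. The expected number of scanned columns is thus at most

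$$
8K+65K(k+6\ell\log p)\log(1+6\ell\log p)\lesssim Kk\log^3p=p/\log p.
$$

Markov's inequality gives the stated probability. Finally, $h(t_*,x')\ge e^{-\ell}/2$, so Gaussian concentration of the norm gives $\operatorname{dist}(x',E)\le p^{-3}(\sqrt D+\sqrt{2\ell+2})\le p^{-2}$. ∎

### S2. Preliminaries and a Uniform Lower Bound

Put $L=\log n$. A quantity is *mild* if it is at most $L^{o(1)}$, and *negligible* if it is at most $L^{-a}$ in absolute value for some fixed $a>0$. For random quantities, these and similar bounds are asserted with probability tending to one. The symbol $\vartheta$ denotes a negligible term, uniformly over the stated range.

Under (A2), $\log(p/k)\ge c\log p$ for $1\le k\le n$. Under (A4), it follows that $s/n\le L^{-1+o(1)}$.

All moments of $w$ and $1/w$ are bounded, and $w/(1+vw)\ge\min(w,1)/(1+v)$. Consequently

$$
H_v\succeq\frac{cI}{1+v},\qquad\Gamma'(v)\ge\frac c{1+v},\qquad e^{2a}-1\le\Gamma^{-1}(a)\le Ce^{2a}.
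$$

In particular, $v_s$ is mild. The first two derivatives of $\Gamma$ and $H_v$ in $v$ are bounded, $\Gamma$ is concave with $\Gamma'(0)=1/2$, and $\partial_vH_v=-G_v$.

A standard Gaussian $D\times j$ matrix has norm above $\sqrt D+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek 2001). By a union bound, a standard Gaussian $D\times p$ matrix $Z$ satisfies, with probability tending to one,

$$
\|Z\theta\|^2\le C\{D+j\log(ep/j)\}\|\theta\|^2\quad\text{whenever }\|\theta\|_0\le j. \tag{S.1}
$$

Assume (A3). Put $\eta_i=x_i^\top\bar\beta$, $w_i=b''(\eta_i)/\sigma^2$ and $e_i=y_i-b'(\eta_i)$. In every fixed $L^a$ norm, $w_i$ is within $O(m^{-1/2})$ of its value at $\beta^*$. For $j\notin\mathcal A^*$, define

$$
g_j=\sum_{i>n}e_ix_{ij}\Big/\Big(\sum_{i>n}e_i^2\Big)^{1/2},\qquad Z_j=(x_{1j},\dots,x_{nj},g_j)^\top.
$$

Let $\mathcal G$ be generated by all responses and all predictors in $\mathcal A^*$. Given $\mathcal G$, the $Z_j$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$.

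Let $D_i(t)=b(\eta_i+t)-b(\eta_i)-b'(\eta_i)t$. Then

$$
F(\theta)=R(\theta)+\frac{2\sqrt m}\sigma\nabla\mathcal L(\bar\beta)^\top\theta,\qquad R(\theta)=\frac{2m}n\sum_{i\le n}D_i\Big(\frac{x_i^\top\theta}{\sigma\sqrt m}\Big).
$$

Since $|b'''|\le b''$,

$$
e^{-|t|}\le\frac{2D_i(t)}{b''(\eta_i)t^2}\le e^{|t|}. \tag{S.2}
$$

On $\mathcal A^*$, the vector $(\sqrt m/\sigma)\nabla\mathcal L(\bar\beta)$ has mean $H_0\Delta+O(m^{-1/2})$ and total variance $O(s^*/n)$. Off $\mathcal A^*$,

$$
\frac{\sqrt m}\sigma\nabla\mathcal L(\bar\beta)^\top u=-\{1+O_p(m^{-1/2})\}\frac{g^\top u}{\sqrt n}-\frac1{\sigma n\sqrt m}\sum_{i\le n}e_ix_i^\top u. \tag{S.3}
$$

Under (A4), the Cauchy–Schwarz inequality and (S.1) now give, uniformly over $u\in\mathcal U_s$ and $d+u$ in any ball of mild radius,

$$
F(d+u)=R(d+u)+2d^\top H_0\Delta-2g^\top u/\sqrt n+\vartheta. \tag{S.4}
$$

Set $B=L^{1/20}$, $\hat w_i=\min(w_i,B)$ and

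$$
Q(\theta)=\frac1n\sum_{i\le n}\hat w_i\min\{(x_i^\top\theta)^2,B^2\}.
$$

Each $D_i$ increases away from zero, so (S.2) gives $R\ge e^{-B/(\sigma\sqrt m)}Q\ge Q-\vartheta$.

**Lemma 2.** *Assume (A1)–(A4), and let $r\ge1$ be mild. Uniformly over $k\le s$, $u\in\mathcal U_k$, $\|d\|,\|u\|\le r$, $v\in[1/r,r]$ and $\kappa\in\{0,1\}$,*

$$
Q(d+u)-\frac{2\kappa g^\top u}{\sqrt n}\ge d^\top H_vd-\kappa v+\frac{2\|u\|^2}v\{\Gamma(v)-\alpha_k\}-\vartheta.
$$

*Proof.* Fix $(d,u,v)$ and put $a_i=x_i^\top d$ and $\tau=\|u\|$. With sums over $i\le n$ such that $|a_i|\le B/2$, define

$$
\hat h=\frac1n\sum\frac{\hat w_ia_i^2}{1+v\hat w_i},\qquad\hat\Gamma=\frac1{2n}\sum\log(1+v\hat w_i).
$$

If $\tau=0$, then $Q\ge\hat h$. Otherwise put $\zeta=v/(2\tau^2)$. For $z\sim\mathcal N(0,1)$ and constants $a\in\mathbb R$ and $w_0\ge0$,

$$
\mathbb Ee^{-\zeta w_0(a+\tau z)^2}=(1+vw_0)^{-1/2}\exp\{-\zeta w_0a^2/(1+vw_0)\}. \tag{S.5}
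$$

If $|a|\le B/2$ and $w_0\le B$, capping the square at $B^2$ multiplies this expectation by at most

$$
1+2(1+vB)^{1/2}e^{-B^2/(8r^2)}=1+o(1/L).
$$

For $|a|>B/2$, we bound the capped expectation by one. Also, $\mathbb E\exp(2\zeta\kappa\sqrt n\,g^\top u)=e^{n\zeta\kappa v}$. Markov's inequality gives

$$
\mathbb P\Big\{Q-\frac{2\kappa g^\top u}{\sqrt n}\le\hat h-\kappa v+\frac{\hat\Gamma-\alpha_k-L^{-1/2}}\zeta\ \Big|\ \mathcal G\Big\}\le\exp\{-n\alpha_k-nL^{-1/2}+o(n/L)\}.
$$

Take nets of mesh $L^{-2}$ for $d$, for $v$, and for $u$ on each support of size $k$. Together they have at most $\exp\{n\alpha_k+O(s\log L)\}$ points. Since $s\log L=o(nL^{-1/2})$, a union bound over these points and over $k\le s$ excludes all the displayed events.

The net for $(d,v)$ alone has $\exp\{O(s\log L)\}$ points, and the summands of $\hat h$ and $\hat\Gamma$ are at most $B^3$. By Hoeffding's inequality, both averages are within $B^3L^{-1/2+o(1)}$ of their means on this net. The moment bounds show that these means are $d^\top H_vd+\vartheta$ and $\Gamma(v)+\vartheta$. Since $1/\zeta$ is mild, the claim holds on the net.

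By (S.1), both sides of the claim are Lipschitz on each support, with constant $B^2L^{o(1)}$. This extends the claim to all points. ∎

Combining Lemma 2 with (S.4), we obtain on the same range

$$
F(d+u)\ge d^\top H_vd+2d^\top H_0\Delta-v+\frac{2\|u\|^2}v\{\Gamma(v)-\alpha_k\}-\vartheta. \tag{S.6}
$$

Take $k=s$ and $v=\Gamma^{-1}(\alpha_s+1)$, and let $\omega=C(1+v)$ with $C$ large. Then $\omega$ is mild, and for $u\in\mathcal U_s$,

$$
F(\theta)\ge\|\theta\|^2/\omega-\omega\ \text{ on any ball of mild radius},\qquad F(\theta)\ge\|\theta\|\ \text{ if }\|\theta\|\ge2\omega. \tag{S.7}
$$

The second bound follows from the first at radius $2\omega$, by convexity and $F(0)=0$. In particular, (2.1) and (2.2) have solutions with probability tending to one.

### S3. Proof of Theorem 1

(1) Choose a mild $r\ge2\omega$ with $r/(1+r_n^2)\to\infty$. If $\|d+u\|\ge r$, then (S.7) gives $F(d+u)\ge r\ge\Phi_k(d)$. Otherwise apply (S.6) with $v=\max(v_k,1/r)$. The term containing $\|u\|^2$ is nonnegative, and replacing $v$ by $v_k$ in the other terms costs $O\{(1+r_n^2)/r\}=o(1)$.

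(2) Only the upper bound remains. Put $v=\Gamma^{-1}\{(\alpha_k-L^{-1/2})_+\}$, so that $v-v_k$ is negligible, and let $a_i=x_i^\top d$. If $v=0$, take $u=0$. Then (S.2), (S.4) and Chebyshev's inequality give the claim, because $\max_{i\le n}|a_i|\le L^{3/4}$ and $m\ge L^2$.

For $v>0$, define

$$
\tau^2=\frac{v(1+d^\top G_vd)}{2\Gamma'(v)},\qquad\zeta=\frac v{2\tau^2}\le\frac12,\qquad J(z)=\frac1n\sum_{i\le n}w_i(a_i+\tau z_i)^2-\frac{2\tau z_{n+1}}{\sqrt n}.
$$

The number $\tau$ is mild. Given $\mathcal G$, let $\mathbb Q$ have density proportional to $e^{-n\zeta J}$ with respect to $\gamma$. Under $\mathbb Q$ the coordinates are independent, with

$$
a_i+\tau z_i\sim\mathcal N\Big(\frac{a_i}{1+vw_i},\frac{\tau^2}{1+vw_i}\Big),\qquad z_{n+1}\sim\mathcal N(v\sqrt n/\tau,1).
$$

By Chebyshev's inequality, $J$ lies within $o_p(L^{-3/4})$ of

$$
\mathbb E\frac{w(x^\top d)^2}{(1+vw)^2}+2\tau^2\Gamma'(v)-2v=d^\top H_vd-v=:J_0.
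$$

The set

$$
E=\Big\{z:|J(z)-J_0|\le L^{-3/4},\ \max_{i\le n}|a_i+\tau z_i|\le L^{3/4}\Big\}
$$

therefore has $\mathbb Q(E)=1-o_p(1)$. By (S.5) and Chebyshev's inequality,

$$
\int e^{-n\zeta J}d\gamma=\exp\big[-n\{\zeta J_0+\Gamma(v)+o_p(L^{-3/4})\}\big].
$$

It follows that $\gamma(E)\ge\exp\{-n\Gamma(v)-2nL^{-3/4}\}\ge\exp\{-n\alpha_k+nL^{-1/2}/2\}$.

Since $k\log\log p=o(nL^{-1/2})$, Lemma 1 applies conditionally to the $p-s^*$ columns $Z_j$. It gives $u_0\in\mathcal U_k$ with $\|u_0\|\le1$ and $\operatorname{dist}(Zu_0,E)=O(p^{-2})$. For $u=\tau u_0$,

$$
\max_{i\le n}|x_i^\top(d+u)|\le2L^{3/4},\qquad\frac1n\sum_{i\le n}w_i\{x_i^\top(d+u)\}^2-\frac{2g^\top u}{\sqrt n}=J_0+\vartheta. \tag{S.8}
$$

The quadratic sum here is mild, by (S.1) applied to $g$. By (S.2) and $m\ge L^2$, it equals $R(d+u)+\vartheta$. Equation (S.4) completes the proof. ∎

### S4. Proof of Theorem 2

Here $\|\beta^*\|\to0$ and $\sigma^2m\|\beta^*\|^2\to2q\alpha$. Thus $H_v=I/(1+v)+o(1)$ in operator norm and $\Gamma^{-1}(a)=e^{2a}-1+o(1)$, uniformly on bounded sets. By (S.7), the rescaled solution is bounded.

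Suppose that it omits $j=fs$ true variables. Then $u\in\mathcal U_j$, $\|d\|^2\ge2q\alpha f-o(1)$, and $\alpha_j=\alpha f+o(1)$ uniformly in $j$. Theorem 1(1) gives

$$
F\ge\varphi(2\alpha f)-o_p(1),\qquad\varphi(y)=qye^{-y}-e^y+1.
$$

The value $F(0)=0$ is feasible. So is the value $\varphi(2\alpha)+o_p(1)$, by Theorem 1(2) with $d=-\sigma\sqrt m\beta^*$ and $k=s$.

For $y>0$, the sign of $\varphi(y)$ is that of $q-e^y(e^y-1)/y$, which is decreasing in $y$. If $q>q^*$, then $\varphi>0$ on $(0,2\alpha]$, so $f\to0$ in probability.

If $q<q^*$, then $\varphi(2\alpha)<0$. Wherever $\varphi(y)<0$, we have

$$
\varphi'(y)\le qe^{-y}-e^y<(e^y-1)/y-e^y<0.
$$

Hence $2\alpha$ is the unique minimizer of $\varphi$ on $[0,2\alpha]$, and $f\to1$ in probability. ∎

### S5. Proofs of Theorem 3 and Corollary 1

On the scale of $F$, each variable is charged $2\lambda\log p/n$.

**Part (1).** Theorem 1(1) with no added variables, together with (S.7), gives $\inf_dF(d)\ge-\Delta^\top H_0\Delta-o_p(1)$. Since $H_{v_k}\preceq H_0$, Theorem 1(2) with $d=-\Delta$ gives a feasible point with

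$$
F\le-\Delta^\top H_0\Delta-v_k+o_p(1).
$$

Its extra penalty is at most $(1-\varepsilon)v_k$, and $v_k$ is bounded away from zero. It therefore beats every vector with support $\mathcal A^*$.

**Part (2).** Let $F$, $R$, $w_i$ and $g$ refer to the initial value $\beta^*$. The loss with initial value $\bar\beta$, centered and rescaled at $\beta^*$, is

$$
\bar F(\theta)=F(\theta)+\frac2N\sum_{i\le N}t_ix_i^\top\theta-\frac2n\sum_{i\le n}t_ix_i^\top\theta,\qquad t_i=\frac{\sqrt m}\sigma\{b'(x_i^\top\bar\beta)-b'(x_i^\top\beta^*)\}.
$$

Since $b'$ is Lipschitz, (S.1) shows that the mean squares of $t_i$ over $i\le n$ and $i\le N$ are mild. By (S.7) and convexity, $\bar F$ has a minimizer $\hat\theta$ of mild norm among vectors supported in $\mathcal A^*$.

Split the null columns into $M=\lceil L^{1/2}\rceil$ groups of nearly equal size. Apply the construction of S3, with $d=0$, to each group in turn. Add to its target set the constraints $|\sum_{i\le n}z_iz_i'|\le n^{3/4}$, where $z'=Zu_0$ ranges over the earlier outputs.

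Under $\mathbb Q$, the first $n$ coordinates are independent and centered, with variance at most one. The target therefore still has $\mathbb Q$-measure $1-o_p(1)$. Splitting costs $O(\log L)$ per column in the exponent, which the slack in S3 absorbs. The total failure probability in Lemma 1 is $O(M/\log p)=o(1)$.

We obtain disjointly supported $u^{(1)},\dots,u^{(M)}\in\mathcal U_k$ of mild norm, each satisfying (S.8). By the added constraints, the Gram matrix of the vectors $n^{-1/2}(x_i^\top u^{(a)})_{i\le n}$ has mild operator norm. By (S.1), so does that of the vectors $N^{-1/2}(x_i^\top u^{(a)})_{i\le N}$.

Let $\hat\eta_i=x_i^\top\{\beta^*+\hat\theta/(\sigma\sqrt m)\}$, and let $\hat R$ be $R$ with $\eta_i$ replaced by $\hat\eta_i$. Put $t_i'=(\sqrt m/\sigma)\{b'(\hat\eta_i)-b'(x_i^\top\bar\beta)\}$, whose mean square over $i\le n$ is mild. For $u=u^{(a)}$,

$$
\bar F(\hat\theta+u)-\bar F(\hat\theta)=\hat R(u)-\frac{2g^\top u}{\sqrt n}+\frac2N\sum_{i\le N}t_ix_i^\top u+\frac2n\sum_{i\le n}t_i'x_i^\top u+\vartheta.
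$$

Since $b''$ is Lipschitz, the weights in $\hat R$ differ from $w_i$ by at most $C|x_i^\top\hat\theta|/\sqrt m$. By (S.1), (S.2) and (S.8), the first two terms sum to $-v_k+\vartheta$.

By the two Gram bounds, the squares of the third and fourth terms have a mild sum over $a\le M$. Both terms are therefore negligible for some $a$. This $u^{(a)}$ gains $v_k-\vartheta$, and the conclusion follows as in part (1).

**Part (3).** A feasible vector that omits a true variable has $\|\theta\|\ge\sigma L^{1/2}$, so $F\ge\sigma L^{1/2}$ by (S.7). It loses to $\beta^*$, whose penalty is mild.

Let $\hat\theta$ minimize $F$ over vectors supported in $\mathcal A^*$. Then $F(\hat\theta)\le0$, and Theorem 1(1) gives $\|\hat\theta\|=o_p(1)$. It remains to prove that

$$
F(d+u)-F(\hat\theta)>-2\lambda j\log p/n\quad\text{whenever }\|u\|_0=j\in[1,k]. \tag{S.9}
$$

Fix a small $\delta>0$. If $\alpha_j\ge\delta$, the left side is at least $-v_j-o_p(1)$, by Theorem 1(1) and (S.7). The ratio $\Gamma^{-1}(a)/a$ is increasing. Moreover $k/j\lesssim\alpha_k/\delta$, so $\log(p/j)\sim\log(p/k)$. Thus $nv_j/(2j\log p)\le\{1+o(1)\}\lambda^*$, and (S.9) follows because $v_j\ge2\delta$.

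Now let $\alpha_j<\delta$. Lemma 2 with $\kappa=0$ and $v=\sqrt\delta$ gives

$$
Q(d+u)\ge c\|d\|^2+(1-C\sqrt\delta)\|u\|^2 \tag{S.10}
$$

for $u\in\mathcal U_j$ and $\|d+u\|=1$. The bound extends to the unit ball, since $Q(t\theta)\ge t^2Q(\theta)$ for $0\le t\le1$.

On $\mathcal A^*$, the linear term of $F$ has norm $O_p(\sqrt{s^*/n})$. Hence (S.10) and $F(\hat\theta)\le0$ give $\|\hat\theta\|^2+R(\hat\theta)=O_p(s^*/n)$. Since $s^*\le\sqrt n$ and $\max_{i\le n}\|x_{i,\mathcal A^*}\|^2=O_p(s^*+L)$, we get $\max_{i\le n}|x_i^\top\hat\theta|=O_p(1)$. In the notation of part (2), it follows that $\hat R\ge\{1-o_p(1)\}Q$ and

$$
\frac1n\sum_{i\le n}t_i'^2\lesssim R(\hat\theta)\max_{i\le n}w_i=o_p(1),
$$

because $\max_{i\le n}w_i\le n^{o(1)}$.

The vector $\hat\theta$ is $\mathcal G$-measurable. For $l\notin\mathcal A^*$, the derivative

$$
\partial_lF(\hat\theta)=-\frac{2\sqrt m}{\sigma N}\sum_{i\le N}e_ix_{il}+\frac2n\sum_{i\le n}t_i'x_{il}
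$$

is therefore conditionally centered normal, with variance $\{4+o_p(1)\}/n$. The derivatives on $\mathcal A^*$ vanish. For $\|d+u-\hat\theta\|\le1$, we obtain

$$
F(d+u)-F(\hat\theta)\ge c\|d-\hat\theta\|^2+(1-C\sqrt\delta)\|u\|^2-\{2+o_p(1)\}\sqrt{2j\log p/n}\,\|u\|.
$$

The right side is at least $-(1+C\sqrt\delta)\,2j\log p/n$. For small $\delta$, it is also positive when $\|d+u-\hat\theta\|=1$, since $j\log p/n\lesssim\delta$. By convexity, the left side is positive outside that sphere. Taking $\delta$ small relative to $\varepsilon$ proves (S.9). ∎

**Corollary 1.** The bounds on $\Gamma^{-1}$ give $\log\lambda^*=2\alpha_k-\log\alpha_k+O(1)$ when $\alpha_k\ge1$, and $\lambda^*=O(1)$ otherwise. Compare this with $\log\lambda=\log\log\log N$ and apply Theorem 3. ∎

### S6. Proof of Theorem 4

By (S.7), the rescaled solution $d+u$ has mild norm. It therefore retains every true variable, so $u\in\mathcal U_k$. Theorem 1(2) gives $F(d+u)\le\Phi_k(d_*)+o_p(1)$. Since $\Phi_k$ is strongly convex with minimizer $d_*$, Theorem 1(1) yields $\|d-d_*\|=o_p(1)$.

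Apply (S.6) at $v+t$, for a small fixed $t$ of either sign. Taylor expansion gives

$$
o_p(1)\ge-t(1+d_*^\top G_vd_*)+O(t^2)+\|u\|^2\{2t\Gamma'(v)/v+O(t^2)\}.
$$

Letting $t\to0$ from both sides, after $n\to\infty$, shows that

$$
\|u\|^2=\frac{v(1+d_*^\top G_vd_*)}{2\Gamma'(v)}+o_p(1).
$$

Finally, $\sigma\sqrt m(\hat\beta-\beta^*)=\Delta+d+u$. In the linear model, substitute $H_v=I/(1+v)$, $G_v=I/(1+v)^2$ and $2\Gamma'(v)=1/(1+v)$. ∎

### S7. Proof of Theorem 5

Put $\mu_i=b'(\eta_i)$ and $b_i''=b''(\eta_i)$. In the logistic model, let $\rho_i(z)=(1-\mu_i)z_++\mu_iz_-$. In the Poisson model, let $\rho_i(z)=\mu_iz_-$ for $z\le0$ and $\rho_i(z)=\infty$ for $z>0$. The slope of the loss at infinity is

$$
S(\theta):=\lim_{t\to\infty}\frac{n\tilde{\mathcal L}(t\theta)}t=\sum_{i\le n}\rho_i(x_i^\top\theta)-\frac1m\sum_{i\le N}e_ix_i^\top\theta.
$$

If $S(\theta)<0$ for some $s$-sparse $\theta$, the infimum is $-\infty$. If $S(\theta)>0$ for all nonzero $s$-sparse $\theta$, the convex loss is coercive on every support, and the infimum is attained.

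**Part (1).** Fix a small $\delta>0$ and put $\nu=\sqrt m/\{(1-\delta)\sigma\}$. Given $\mathcal G$, let $\mathbb Q$ be the product law on $\mathbb R^{n+1}$ under which $z_i$ has density $\nu b_i''e^{-\nu\rho_i(z)}$ for $i\le n$, and $z_{n+1}\sim\mathcal N(\sqrt n,1)$. In both models this density integrates to one, and $\nu\rho_i(z_i)$ is standard exponential. Under $\mathbb Q$,

$$
\sum_{i\le n}\rho_i(z_i)=\{1+o_p(1)\}\frac n\nu,\qquad\sum_{i\le n}z_i^2=O_p(n/m),\qquad z_{n+1}=\{1+o_p(1)\}\sqrt n.
$$

Consequently

$$
\frac1n\log\frac{d\mathbb Q}{d\gamma}=\log\nu+\mathbb E\log b''(x^\top\beta^*)-1+\tfrac12\log(2\pi)+\tfrac12+o_p(1)=\alpha^*-\log(1-\delta)+o_p(1).
$$

Also, $\min_{i\le n}|z_i|>5p^{-2}$ except with probability $O(n\sqrt m/p^2)=o(1)$.

Let $E$ be a set of $\mathbb Q$-measure at least $1/2$ on which these relations hold. For small $\delta$, we have $\gamma(E)\ge e^{-n(\alpha^*+\varepsilon/2)}$. Since $\log m\,\log\log p=o(\log p)$, Lemma 1 applies and gives $u\in\mathcal U_s$ with $\operatorname{dist}(Zu,E)\le4p^{-2}$. This perturbation preserves the signs of $z_1,\dots,z_n$. By (S.3),

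$$
S(u)=\{-\delta+o_p(1)\}\,\sigma n/\sqrt m<0.
$$

**Part (2).** In the Poisson model, replace $\rho_i$ by its minorant $\mu_iz_-+m\mu_iz_+$. In both models, $\rho_i$ is now Lipschitz, $\rho_i(z)\ge b_i''|z|$, and summing over orthants gives

$$
\operatorname{vol}\Big\{z\in\mathbb R^n:\sum_i\rho_i(z_i)\le t\Big\}\le\frac{(1+1/m)^nt^n}{n!\prod_ib_i''}. \tag{S.11}
$$

Let $P$ be the projection orthogonal to $\beta^*$, and condition on $(\eta_i,y_i)_{i\le N}$. Put

$$
\hat\sigma^2=\frac1N\sum_{i>n}e_i^2=\sigma^2+o_p(1),\qquad\tilde g=\frac1{\hat\sigma\sqrt N}\sum_{i>n}e_iPx_i.
$$

The vectors $Px_1,\dots,Px_n,\tilde g$ are conditionally independent $\mathcal N(0,P)$. Since $\alpha_s\lesssim\log m$ and $\mathbb E(e_ix_i)=0$, (S.1) gives, uniformly over $s$-sparse unit vectors,

$$
\frac1m\sum_{i\le N}e_ix_i^\top\theta=\frac{\hat\sigma n}{\sqrt m}\Big\{\frac{\tilde g^\top\theta}{\sqrt n}+O_p\Big(\sqrt{\frac{\log m}m}+\frac1{\sqrt n}\Big)\Big\}.
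$$

Take a net of mesh $m^{-3}$ on the unit sphere of each support. It has $\exp\{n\alpha_s+O(s\log m)\}=\exp\{n\alpha_s+o(n)\}$ points. Put $t_n=m^{-1/4}+n^{-1/4}$. If $S\le0$ at some $s$-sparse unit vector, then (S.1) shows that some net point satisfies

$$
\sum_{i\le n}\rho_i(x_i^\top\theta)\le\frac{\hat\sigma n}{\sqrt m}\Big(\frac{|\tilde g^\top\theta|}{\sqrt n}+t_n\Big). \tag{S.12}
$$

The right side is uniformly $o_p(n)$. Let $\tau=\|P\theta\|$. If $\tau\le1/\log m$, then $\beta^*\ne0$, and the left side is at least

$$
\sqrt{1-\tau^2}\sum_{i\le n}b_i''\frac{|\eta_i|}{\|\beta^*\|}-O_p(\tau n\sqrt{\log m})\ge cn.
$$

Such points therefore cannot satisfy (S.12).

If $\tau>1/\log m$, the vector $(x_i^\top\theta)_{i\le n}$ has conditional density at most $(2\pi\tau^2)^{-n/2}$. It is independent of $\tilde g^\top\theta\sim\mathcal N(0,\tau^2)$. The inequality $y\le e^{y-1}$ gives

$$
\mathbb E(|z|/\sqrt n+t)^n\le2e^{n(t-1/2)}\quad\text{for }z\sim\mathcal N(0,1).
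$$

Apply this with $t=t_n/\tau=o(1)$, and use (S.11) and $n!\ge(n/e)^n$. The conditional probability of (S.12) is then at most $\exp[-n\{\alpha^*-o_p(1)\}]$, uniformly over the net. Since $\alpha_s\le\alpha^*-\varepsilon$, a union bound completes the proof. ∎

## References

Baraud, Y., Giraud, C. & Huet, S. (2009), 'Gaussian model selection with an unknown variance', *The Annals of Statistics* **37**, 630–672.

Bickel, P. J., Kur, G. & Nadler, B. (2018), 'Projection pursuit in high dimensions', *Proceedings of the National Academy of Sciences* **115**, 9151–9156.

Birgé, L. & Massart, P. (2007), 'Minimal penalties for Gaussian model selection', *Probability Theory and Related Fields* **138**, 33–73.

Candès, E. J. & Sur, P. (2020), 'The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression', *The Annals of Statistics* **48**, 27–42.

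Davidson, K. R. & Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces, *in* 'Handbook of the Geometry of Banach Spaces', Vol. 1, pp. 317–366.

Fan, J., Guo, Y. & Wang, K. (2023), 'Communication-efficient accurate statistical estimation', *Journal of the American Statistical Association* **118**, 1000–1010.

Fan, J. & Zhou, W.-X. (2016), 'Guarding against spurious discoveries in high dimensions', *Journal of Machine Learning Research* **17**.

Fan, Y. & Tang, C. Y. (2013), 'Tuning parameter selection in high dimensional penalized likelihood', *Journal of the Royal Statistical Society Series B* **75**, 531–552.

Jordan, M. I., Lee, J. D. & Yang, Y. (2019), 'Communication-efficient distributed statistical inference', *Journal of the American Statistical Association* **114**, 668–681.

Kahn, H. & Harris, T. E. (1951), 'Estimation of particle transmission by random sampling', *National Bureau of Standards Applied Mathematics Series* **12**, 27–30.

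Lan, J., Lin, H. & Wang, X. (2024), 'Minimax and communication-efficient distributed best subset selection with oracle property', arXiv:2408.17276.

Lehec, J. (2013), 'Representation formula for the entropy and functional inequalities', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49**, 885–899.

Lin, H., Xiao, X., Guo, C., Liu, Y., Tong, T. & Zhang, R. (in press), 'Generalized linear models in distributed environments: a framework for optimal subset selection', *Statistica Sinica*, doi:10.5705/ss.202025.0189.

Lu, F., Curtin, R. R., Raff, E., Ferraro, F. & Holt, J. (2024), 'High-dimensional distributed sparse classification with scalable communication-efficient global updates', arXiv:2407.06346.

Reeves, G., Xu, J. & Zadik, I. (2019), The all-or-nothing phenomenon in sparse linear regression, *in* 'Conference on Learning Theory'.

Shamir, O., Srebro, N. & Zhang, T. (2014), Communication-efficient distributed optimization using an approximate Newton-type method, *in* 'International Conference on Machine Learning', pp. 1000–1008.

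Venkataramanan, R., Sarkar, T. & Tatikonda, S. (2014), 'Lossy compression via sparse linear regression: computationally efficient encoding and decoding', *IEEE Transactions on Information Theory* **60**, 3265–3278.

Verzelen, N. (2012), 'Minimax risks for sparse regressions: ultra-high dimensional phenomenons', *Electronic Journal of Statistics* **6**, 38–90.

Wang, J., Kolar, M., Srebro, N. & Zhang, T. (2017), Efficient distributed learning with sparsity, *in* 'International Conference on Machine Learning'.
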